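# Exponential quantum advantage for optimization over orthogonal matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The little noncommutative Grothendieck problem asks for $m$ orthogonal $n\times n$ matrices that maximize a quadratic form. Zhao and Rubin proposed it as a source of quantum advantage, but their fermionic relaxation is QMA-hard and came without an approximation guarantee. We solve the standard semidefinite relaxation of this problem, to any fixed additive accuracy, in quantum time $\mathrm{poly}(m,\log n)$, given block-encodings of the data. The relaxation has order $mn^2$ constraints, and we make no assumption on rank, sparsity or spectral gaps. Within the same time we round the solution to circuits for rotation matrices, attaining the approximation ratio of Bandeira, Kennedy and Singer up to the additive error. The main ingredient is a power method with a depleting, matrix-valued gain. It converges in $O(\log m)$ rounds of constant degree, whatever the dimension. When the data are explicit matrices held by different parties, the algorithm estimates the optimum with $\mathrm{poly}(m)\log n$ qubits of communication, whereas any classical protocol with the same guarantee needs $n^{\Omega(1)}$ bits. When the data are circuits, the same task is hard for one-clean-qubit computation.

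## 1 Introduction

Few optimization problems are known to admit a large, provable quantum advantage. Zhao and Rubin [1] suggested looking among problems whose variables are orthogonal matrices, such as group synchronization and Procrustes alignment. These are instances of the little noncommutative Grothendieck (LNCG) problem. They embedded an instance with $m$ variables in $\mathrm O(n)$ into a fermionic Hamiltonian on $mn$ qubits, and found numerically that its high-energy states round well. They also showed that this Hamiltonian is QMA-hard, and left open whether quantum computers offer any provable advantage for the problem.

The classical benchmark is the algorithm of Bandeira, Kennedy and Singer [2]. It solves a matrix version of the Goemans–Williamson semidefinite program (SDP) [3] and rounds with a Gaussian matrix. Its approximation ratio equals the integrality gap of the SDP and tends to $64/(9\pi^2)\approx0.72$ as $n$ grows.

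In this paper we obtain that guarantee, up to an arbitrarily small additive constant, with resources polylogarithmic in $n$. The fermionic embedding stores a rotation as a state of $n$ qubits. We store it as an operation on $\log_2 n$ qubits, and we store the Lagrange multipliers of the SDP in the same way.

Existing quantum SDP solvers do not reach this regime. General solvers take time polynomial in the dimension and in the number of constraints [4, 5], and so does the specialized solver for the Goemans–Williamson program [6]. A polylogarithmic dependence on dimension is known for low-rank programs with few constraints [7] and for certain Pauli-sparse instances [8]. Our program has order $mn^2$ constraints, and every feasible point has rank at least $n$. One could instead use the spectral relaxation, but the guarantee in Ref. [9] loses a factor $n^3$ and the inverse spectral gap of the graph.

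The obstacle is the cost of iteration. If each iterate is a circuit that calls its predecessor $d$ times, then $T$ rounds cost $d^T$. Metger and Yuen [10] nested block-encodings in this way to run matrix multiplicative weights [11] in polynomial *space*. For polynomial *time* we want constant $d$ and $T=O(\log m)$, with no dependence on $n$, so we cannot afford even one matrix exponential per round.

Our main contribution is an iteration that meets these requirements. It is a power method in which each vertex lowers its gain in the directions where it has carried a large signal. This loosely resembles the removal of vertices in Trevisan's Max-Cut algorithm [12]. We place it inside a rank-increasing ascent of the kind used in low-rank semidefinite programming [13, 14], and implement both by quantum singular value transformation [15].

We also consider distributed data, where quantum and classical algorithms receive the same explicit input. Exponential communication advantages are known for some linear algebra and learning tasks [16, 17], and for estimating the trace of a product of unitaries [18, 19]. Our lower bounds are reductions from trace estimation. What is new is that an entire semidefinite program can be solved with logarithmic communication.

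Section 2 states the problem, Section 3 describes two applications, and Section 4 summarizes the results. Section 5 sets up the quantum representation, which we use to solve the relaxation in Section 6 and to round it in Section 7. Section 8 treats distributed data and Section 9 discusses limitations. The remaining proofs are in the appendices.

## 2 Problem statement

An instance consists of weights $w_{uv}=w_{vu}\ge0$ for $u,v\in[m]$, summing to one, and real $n\times n$ blocks $C_{uv}=C_{vu}^{\mathsf T}$ with operator norm $\|C_{uv}\|\le1$. Loops $u=v$ are allowed. Every nonzero LNCG instance can be scaled to this form. The objective is

$$f(R)=\frac1n\sum_{u,v}w_{uv}\operatorname{tr}\big(C_{uv}^{\mathsf T}R_uR_v^{\mathsf T}\big).$$

We write $\mathrm{OPT}_G$ for its maximum over $R_1,\dots,R_m\in G$, where $G=\mathrm O(n)$ or $\mathrm{SO}(n)$. The semidefinite relaxation allows wide matrices:

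$$\mathrm{SDP}=\max\{f(X):\ k\ge1,\ X_v\in\mathbb R^{n\times kn},\ X_vX_v^{\mathsf T}=I\}.$$

We call such $X$ *feasible*. An instance is *positive* if the block matrix $(w_{uv}C_{uv})$ is positive semidefinite. Let $\alpha_n$ be the expected mean singular value of an $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries. For positive instances, Ref. [2] proves

$$\alpha_n^2\,\mathrm{SDP}\le\mathrm{OPT}_{\mathrm O(n)}\le\mathrm{SDP}.\tag{1}$$

We take $n=2^q$. The weights are given explicitly. The blocks are given by a unitary $U_C=\sum_{u,v}|u,v\rangle\langle u,v|\otimes U_{uv}$ with $b$ ancilla qubits, such that $\langle0^b|U_{uv}|0^b\rangle=C_{uv}$. A *query* is a controlled use of $U_C$ or its inverse.

## 3 Applications

### 3.1 Group synchronization

Each edge of a graph carries a measurement $C_{uv}\in\mathrm{SO}(n)$ of the relative rotation between its endpoints. Put half of the weight uniformly on the edges. Put the other half on loops labeled $I$, in proportion to degree. The instance is then positive, and

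$$f(R)=1-\frac1{4n|E|}\sum_{(u,v)\in E}\|C_{uv}-R_uR_v^{\mathsf T}\|_F^2 .$$

Here $\mathrm{SDP}\ge1/2$, so an additive error in $f$ is also a relative error. Exponentially large $n$ arises when the $C_{uv}$ are operations that convert between the reference frames of $q$-qubit registers.

### 3.2 Generalized orthogonal Procrustes problem

We are given $m$ clouds of $K$ points, $A_v\in\mathbb R^{n\times K}$. The best alignment has value

$$V=\max_{R_v\in\mathrm O(n)}\Big\|\sum_vR_v^{\mathsf T}A_v\Big\|_F^2 .$$

Up to scaling this is the general positive instance, with blocks $A_uA_v^{\mathsf T}$. We write $V^*$ for the relaxed value, so that $\alpha_n^2V^*\le V\le V^*$. For two clouds,

$$V=V^*=\|A_1\|_F^2+\|A_2\|_F^2+2\|A_1A_2^{\mathsf T}\|_*,\tag{2}$$

where $\|\cdot\|_*$ is the nuclear norm.

## 4 Summary of results

Throughout, $0<\varepsilon<1/2$, and $Q$ denotes a quantity of size $(m/\varepsilon)^{O(\varepsilon^{-5})}$. It is polynomial in $m$ for fixed $\varepsilon$, and it does not depend on $n$.

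### 4.1 Solving and rounding the relaxation

**Theorem 1.** *Given $w,q,b,\varepsilon$, one can construct a circuit that makes $Q$ queries, has $Q\cdot\mathrm{poly}(q,b)$ other gates, and acts on $q+b+O(\varepsilon^{-5}\log^2(m/\varepsilon))$ qubits. For every choice of the blocks, it block-encodes matrices $X_v$ with*

$$(1-\varepsilon^4)I\preceq X_vX_v^{\mathsf T}\preceq I,\qquad|f(X)-\mathrm{SDP}|\le\varepsilon .$$

*Within the same bounds, $\mathrm{SDP}$ can be estimated to error $2\varepsilon$ with probability at least $2/3$.*

**Theorem 2.** *Suppose the instance is positive and $n\ge\varepsilon^{-2}$. One can sample a circuit, with the query and gate bounds of Theorem 1, that block-encodes $n\times n$ matrices $\widetilde R_v$. Their nearest rotations $R_v\in\mathrm{SO}(n)$ satisfy*

$$\tfrac1n\,\mathbb E\|R_v-\widetilde R_v\|_F^2=O(\varepsilon^2)\quad\text{for all }v,\qquad\mathbb Ef(R)\ge\alpha_n^2\,\mathrm{SDP}-O(\varepsilon).$$

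Both circuits are constructed classically in time polynomial in their size.

### 4.2 Quantum advantage

**Theorem 3.** *The following protocols succeed with probability at least $2/3$.*

*(a) Suppose the weights are public and each block is known explicitly to some party. Then $\mathrm{SDP}$ can be estimated to error $\varepsilon$ with $Q\log(2n)$ qubits of communication.*

*(b) Fix $m$ and $\varepsilon$. Suppose party $v$ holds an arbitrary point cloud $A_v$, with entries of $\mathrm{poly}(nK)$ bits. Then $V^*$ can be estimated to relative error $\varepsilon$ with $O(\log(nK))$ qubits of communication.*

**Theorem 4.** *For every $\varepsilon$ there are a fixed weighted graph and a constant $c>0$ with the following properties. Consider positive instances on this graph with blocks in $\mathrm{SO}(n)$, and the task of distinguishing $\mathrm{OPT}_{\mathrm{SO}(n)}\ge1-\varepsilon$ from $\mathrm{SDP}\le\frac12+\varepsilon$.*

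*(a) If the blocks are divided between two parties, the task requires $\Omega(n^c)$ bits of randomized communication, for infinitely many $n$.*

*(b) If the blocks are given as circuits without ancillas, the task is hard for bounded-error one-clean-qubit computation.*

*In addition:*

*(c) Estimating the Procrustes value of two clouds with $K=2n$ to within $2\%$ requires $\Omega(\sqrt n)$ bits.*

Thus efficient classical protocols cannot approximate the optimum with any constant ratio above $1/2$. By Eq. (1), the quantum protocol approaches the ratio $0.72$ on the same instances.

## 5 Quantum formalism for matrix-valued variables

### 5.1 Notation

Let $\pi_v=\sum_uw_{uv}$. We may assume that $\pi_v\ge1/(2m)$. To arrange this, halve all weights, add $1/(2m)$ to each loop, and shrink the loop labels so that $f$ is exactly halved.

A *field* of width $k$ is a tuple $X=(X_v)$ with $X_v\in\mathbb R^{n\times kn}$. Products and transposes of fields are taken vertex by vertex, and $(X,Y)$ denotes horizontal concatenation. For a field $M$ of square matrices put $\tau(M)=\frac1n\sum_v\pi_v\operatorname{tr}M_v$. Define

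$$\langle X,Y\rangle=\tau(XY^{\mathsf T}),\qquad\|X\|_2^2=\langle X,X\rangle,\qquad\|X\|_\infty=\max_v\|X_v\| .$$

The data act on fields by

$$(\mathcal CX)_v=\sum_u\frac{w_{uv}}{\pi_v}\,C_{vu}X_u,\qquad\text{so that}\qquad f(X)=\langle X,\mathcal CX\rangle .$$

This operator acts column by column on the space $\mathcal V=(\mathbb R^n)^m$, equipped with the inner product $\sum_v\pi_v\,x_v\cdot y_v$. It is a self-adjoint contraction on $\mathcal V$. It is also a contraction for $\|\cdot\|_\infty$.

For an odd function $p$, the matrix $p(A)$ is obtained by applying $p$ to the singular values of $A$. For $L\ge1$ let $\phi_L(x)=\max(-1,\min(1,Lx))$. By Jackson's theorem there is an odd polynomial $p_{L,\xi}$ of degree $O(L/\xi)$ that is bounded by one and within $\xi$ of $\phi_L$ on $[-1,1]$.

### 5.2 Fields as circuits

Pad all matrices with zeros to a common size $kn\times kn$, where $k$ is a power of two. A circuit *encodes* $X$ if it has the form $\sum_v|v\rangle\langle v|\otimes U_v$ with $\langle0|U_v|0\rangle=X_v$, where $|0\rangle$ refers to the ancillas. No normalization factor is allowed. The following operations are exact.

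1. **Transposes and products.** Inverting a circuit gives the transpose. To multiply, run the two circuits in sequence on shared ancillas, with one new qubit recording whether the ancillas were zero in between.

2. **Convex combinations and concatenation.** Prepare the square roots of the coefficients in a new register, run the selected circuit, and undo the preparation. After shifting block columns, this also encodes $(X^{(1)},\dots,X^{(j)})/j$.

3. **Polynomials.** Let $p$ be a real polynomial of degree $d$, bounded by one on $[-1,1]$. If $p$ is odd, then $p(X)$ can be encoded with $O(d)$ calls and $O(1)$ new ancillas. If $p(x)=r(x^2)$ is even, the same holds for $r(XX^{\mathsf T})$. This is quantum singular value transformation [15].

4. **Multiplication by $\mathcal C$.** Controlled on $v$, prepare $\sum_u\sqrt{w_{uv}/\pi_v}\,|u\rangle$ in a new register. Run the circuit for $X$ with this as its vertex register, multiply by $C_{vu}$ using one query, and undo the preparation.

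We allow arbitrary two-qubit gates. Computing and compiling them to finite precision has polynomial overhead and changes the final circuit by an arbitrarily small inverse-polynomial amount.

## 6 Quantum algorithm for the relaxation

Given a nearly feasible field $X$, define

$$\Lambda=\tfrac12\big((\mathcal CX)X^{\mathsf T}+X(\mathcal CX)^{\mathsf T}\big),\qquad\mathcal H=\tfrac12(\mathcal C-\Lambda),\tag{3}$$

where $\Lambda$ acts by left multiplication. Since $\tau(\Lambda)=f(X)$, an optimal feasible field $X^*$ satisfies

$$\langle X^*,\mathcal HX^*\rangle=\tfrac12\big(\mathrm{SDP}-f(X)\big).\tag{4}$$

So whenever $X$ is suboptimal, $\mathcal H$ has a positive direction. To use such a direction we need it to be bounded in $\|\cdot\|_\infty$ and substantial in $\|\cdot\|_2$. The ordinary power method does not provide this, because it may concentrate on a few vertices or on a small subspace of $\mathbb R^n$. Algorithm 1 prevents concentration with a filter $F_t$ at each vertex. Algorithm 2 appends the resulting direction to $X$.

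> **Algorithm 1: Power method with depleting gain**
>
> **Data:** The operator $\mathcal H$ and a number $\eta\in(0,1]$.
>
> Set $\theta=\eta/6$, $\ \delta=\eta/20$, $\ a=2/(1+\theta)$ and $\mathcal B=(I+\mathcal H)/2$.
>
> Set $T=\lceil\log(2\sqrt{2m}/\delta)/\log(1+\theta)\rceil$.
>
> Start from $F_0=I$ and the field $Y_0$ of width $m$ with $(Y_0)_v=\delta\,e_v^{\mathsf T}\otimes I$.
>
> For $t=0,\dots,T-1$, compute
> $$W_t=F_t\,\mathcal BY_t,\qquad F_{t+1}=(I-W_tW_t^{\mathsf T})F_t,\qquad Y_{t+1}=a\,F_t^{\mathsf T}(I-W_tW_t^{\mathsf T})^2W_t .$$
>
> **Result:** $Y=p_{L,\xi}\big((Y_0,\dots,Y_T)/(T+1)\big)$, with $L=(T+1)/2$ and $\xi=\eta^2/8000$.

> **Algorithm 2: Ascent by appending columns**
>
> **Data:** An instance and an accuracy $\varepsilon$.
>
> Set $\eta=\varepsilon/4$, $\ \gamma=\eta^2/2000$ and $X=I$. Repeat the following $S=\lceil1/(2\gamma^2)\rceil$ times.
>
> Form $\mathcal H$ by Eq. (3) and obtain $Y$ from Algorithm 1. Replace $X$ by $X^+$, where
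> $$Z=\big((I-\gamma YY^{\mathsf T})X,\ \sqrt{2\gamma}\,Y\big),\qquad X^+=\tfrac12\big(3Z-ZZ^{\mathsf T}Z\big).$$
>
> **Result:** The final field $X$.

The passage from $Z$ to $X^+$ is a Newton–Schulz step, or equivalently robust oblivious amplitude amplification [20]. The analysis rests on two lemmas.

**Lemma 5.** *Let $\mathcal H=(\mathcal C-\Lambda)/2$, where $\Lambda$ is symmetric and $\|\Lambda\|_\infty\le1$. The result of Algorithm 1 satisfies $\|Y\|_\infty\le1$. If some feasible $X^*$ has $\langle X^*,\mathcal HX^*\rangle\ge\eta$, then $\langle Y,\mathcal HY\rangle\ge\eta^2/1000$.*

**Lemma 6.** *Let $0<\gamma\le1/2$, $\ (1-\gamma^2)I\preceq XX^{\mathsf T}\preceq I$ and $\|Y\|_\infty\le1$. Then $X^+$ obeys the same bounds as $X$, and*

$$f(X^+)\ge f(X)+4\gamma\langle Y,\mathcal HY\rangle-4\gamma^2 .$$

We prove them in Appendix A, and first use them to prove the main theorem.

*Proof (of Theorem 1).* By Lemma 6, the bounds $(1-\gamma^2)I\preceq XX^{\mathsf T}\preceq I$ hold throughout, and $\gamma^2\le\varepsilon^4$. In particular $\|\Lambda\|_\infty\le1$.

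Consider the gap $\mathrm{SDP}-f(X)$, which is initially at most $2$. If it is at least $\varepsilon/2$, then Eq. (4) and Lemma 5 give $\langle Y,\mathcal HY\rangle\ge2\gamma$, so the gap falls by at least $4\gamma^2$. Otherwise it rises by at most $8\gamma\le\varepsilon/2$. It therefore drops below $\varepsilon/2$ within $S$ rounds, and never exceeds $\varepsilon$ afterwards. Conversely, the polar factor of $X$ is feasible and lies within $\gamma^2$ of $X$, so $f(X)\le\mathrm{SDP}+2\gamma^2$.

We now count resources. The polynomials

$$1-x^2,\qquad a\,x(1-x^2)^2,\qquad1-\gamma x^2,\qquad3x-4x^3$$

are bounded by one on $[-1,1]$, and the last one maps $Z/2$ to $X^+$. Hence one round of Algorithm 1 consists of $O(1)$ operations from Section 5.2. It makes $O(1)$ calls to the circuits for $F_t$, $Y_t$ and $X$, and $O(1)$ further queries. The $T$ rounds multiply the cost by $2^{O(T)}$.

The final concatenation and polynomial contribute a factor $O(T^2/\eta^2)=2^{O(T)}$, and the update of $X$ contributes a constant factor. In total there are $2^{O(ST)}$ queries and $2^{O(ST)}\mathrm{poly}(m,q,b)$ other gates. Since $ST=O(\varepsilon^{-5}\log(m/\varepsilon))$, these are the stated bounds.

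The final width is $1+Sm(T+1)$. The operations are nested to depth $O(ST)$, and each level adds $O(\log(m/\varepsilon))$ ancillas. This gives the qubit count.

Finally, $f(X)=\tau(\Lambda)$ is the mean outcome of a Hadamard test on the circuit for $\Lambda$, with $v$ drawn from $\pi$ and the $q$ system qubits maximally mixed. Thus $O(\varepsilon^{-2})$ repetitions suffice. ∎

## 7 Rounding algorithm

The Gaussian matrix used in Ref. [2] has too many entries to sample. We replace it by a random circuit, using the following result of O'Donnell, Servedio and Paredes [21]. For $N$ a power of two, one can sample in time $\mathrm{poly}(\log N,t,\log(1/\xi))$ a circuit for a matrix $O\in\mathrm O(N)$ whose moments of even degree at most $t$ agree with Haar measure to within $\xi$.

Take $X$ from Theorem 1, padded to a width $k\ge\varepsilon^{-6}$. Let $O_1$ consist of the first $n$ columns of $O\in\mathrm O(kn)$. With $\lambda=\varepsilon^2$, the algorithm outputs

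$$\widetilde R_v=p_{\sqrt k/\lambda,\ \varepsilon}(X_vO_1).$$

The polynomial has degree $d=\mathrm{poly}(m/\varepsilon)$, so the query and gate bounds are preserved.

*Proof (of Theorem 2).* For a single matrix write $|A|=\|A\|_F/\sqrt n$. Let $\overline X$ be the polar factor of $X$, which is feasible and within $\varepsilon^4$ of $X$.

*Gaussian rounding.* Let $G\in\mathbb R^{kn\times n}$ have independent $\mathcal N(0,1/n)$ entries, and let $R^\circ_v$ be the polar factor of $\overline X_vG$. Lemma 5 of Ref. [2] states that $\mathbb E[R_u^\circ(\overline X_vG)^{\mathsf T}]=\alpha_n\overline X_u\overline X_v^{\mathsf T}$. Expanding and using positivity,

$$\mathbb Ef(R^\circ)=\alpha_n^2f(\overline X)+\mathbb Ef(R^\circ-\alpha_n\overline XG)\ge\alpha_n^2\,\mathrm{SDP}-O(\varepsilon).\tag{5}$$

*Small singular values.* The matrix $\overline X_vG$ is square Gaussian. Delete $r=1+\lceil\lambda n\rceil$ of its columns to obtain $B$. By interlacing, $\overline X_vG$ has at most $r+\lambda^2\operatorname{tr}(B^{\mathsf T}B)^{-1}$ singular values below $\lambda$. The inverse Wishart mean is $\mathbb E\operatorname{tr}(B^{\mathsf T}B)^{-1}=n(n-r)/(r-1)$. Hence

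$$\mathbb E\,|R_v^\circ-\phi_{1/\lambda}(\overline X_vG)|^2\le2\lambda+2/n\le4\varepsilon^2 .$$

*Haar rounding.* Write $G=\sqrt k\,O_1\Sigma$ with $\Sigma=(G^{\mathsf T}G/k)^{1/2}$. Then $O_1$ is Haar distributed and independent of $\Sigma$. We have $\mathbb E[k\,O_1^{\mathsf T}\overline X_v^{\mathsf T}\overline X_vO_1]=I$ and $\mathbb E[k\,O_1O_1^{\mathsf T}]=I$. Therefore

$$\mathbb E\,|\overline X_vG-\sqrt k\,\overline X_vO_1|^2=\mathbb E|\Sigma-I|^2\le\mathbb E|\Sigma^2-I|^2=\frac{n+1}{kn}\le2\varepsilon^6,$$

$$\mathbb E\,|\sqrt k\,(\overline X_v-X_v)O_1|^2\le\varepsilon^8 .$$

The map $A\mapsto\phi_L(A)$ is $L$-Lipschitz in Frobenius norm. Indeed, symmetric matrices with eigenpairs $(a_i,x_i)$ and $(b_j,y_j)$ satisfy

$$\|\phi_L(A)-\phi_L(B)\|_F^2=\sum_{i,j}\big(\phi_L(a_i)-\phi_L(b_j)\big)^2(x_i\cdot y_j)^2,$$

and the general case follows by symmetric dilation.

Combining these estimates with the error of the polynomial gives $\mathbb E|\widetilde R_v-R_v^\circ|^2=O(\varepsilon^2)$. On fields of contractions, $f$ is $2$-Lipschitz for $\|\cdot\|_2$. So for Haar-distributed $O$, Eq. (5) yields

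$$\mathbb Ef(\widetilde R)\ge\alpha_n^2\,\mathrm{SDP}-O(\varepsilon),\qquad\mathbb E\,|I-\widetilde R_v\widetilde R_v^{\mathsf T}|^2=O(\varepsilon^2).\tag{6}$$

*Random circuits.* Both quantities in Eq. (6) are expectations of even polynomials in $O$ of degree at most $4d$. Their coefficients have total magnitude $(kn)^{O(d)}$. Hence Eq. (6) persists for the circuits of Ref. [21], with $t=4d$ and $\xi=\varepsilon^2(kn)^{-O(d)}$.

Finally, the nearest rotation satisfies $|R_v-\widetilde R_v|\le|I-\widetilde R_v\widetilde R_v^{\mathsf T}|+2/\sqrt n$, where the last term pays for correcting the determinant. Both claims follow. ∎

## 8 Distributed data

A party that knows a contraction $C_{uv}$ can apply its unitary dilation, which uses one ancilla. A coordinator therefore runs the circuit of Theorem 1 and implements each query by passing the query registers through the owners of the blocks. This costs $O(m^2\log(mn))$ qubits per query. If $n$ is not a power of two, padding the blocks with zeros multiplies $\mathrm{SDP}$ by a known factor of at least $1/2$. This proves Theorem 3(a).

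Additive error is not enough for Theorem 3(b), since a point cloud may have singular values on many scales. In Appendix B we show that distant scales barely interact, which reduces the problem to well-conditioned instances. The classical lower bounds are proved in Appendix C.

## 9 Discussion and future work

We have shown that the relaxation and rounding of Ref. [2] can be carried out with resources polylogarithmic in the matrix dimension. In communication this gives an unconditional exponential quantum advantage for the class of problems proposed in Ref. [1].

The result has limits. The advantage lies in the cost of reaching the classical ratio, and we do not improve the ratio itself. It appears for large $n$, so it says nothing about $\mathrm{SO}(3)$. The advantage in running time is conditional, and on those instances even evaluating the objective is classically hard. The rotations are delivered as circuits that are accurate in normalized Frobenius norm.

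The main open question is the dependence on accuracy. The exponent $O(\varepsilon^{-5})$ is far from practical, and we do not know whether $\mathrm{poly}(m,1/\varepsilon)$ queries suffice. Similarly, the constant in Theorem 3(b) is doubly exponential in $m/\varepsilon$. It would also be interesting to apply depleting gains to other programs with operator-valued constraints, such as those for optimal measurements and recovery channels.

## A Convergence of the iteration

A product of noncommuting matrices can be small even when every factor has a large eigenvalue. The following lemma rules this out when the factors are ordered.

**Lemma 7.** *If $\mathcal T_0\succeq\mathcal T_1\succeq\dots\succeq\mathcal T_T\succeq0$, then $\|\mathcal T_T\cdots\mathcal T_0\|\ge\|\mathcal T_T\|^{T+1}$.*

*Proof.* We may assume that $\mu=\|\mathcal T_T\|>0$. Suppose a unit vector $x$ has $\langle x,\mathcal T_tx\rangle\ge\mu$. Then $\|\mathcal T_tx\|\ge\mu$. Moreover, $y=\mathcal T_tx/\|\mathcal T_tx\|$ satisfies

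$$\langle y,\mathcal T_ty\rangle=\frac{\langle x,\mathcal T_t^3x\rangle}{\langle x,\mathcal T_t^2x\rangle}\ge\langle x,\mathcal T_tx\rangle\ge\mu,$$

by Chebyshev's association inequality for the spectral measure of $x$. If $t\ge1$, it follows that $\langle y,\mathcal T_{t-1}y\rangle\ge\mu$.

Start from a top eigenvector $x$ of $\mathcal T_T$ and descend in $t$. This gives $\|\mathcal T_0\cdots\mathcal T_Tx\|\ge\mu^{T+1}$. Taking adjoints proves the claim. ∎

*Proof (of Lemma 5).* We have $0\preceq\mathcal B\preceq I$ on $\mathcal V$, and $\mathcal B$ is a contraction for $\|\cdot\|_\infty$. By induction, $F_t$, $W_t$ and $Y_t$ all have $\|\cdot\|_\infty\le1$. Put $D_t=F_t^{\mathsf T}F_t$ and $J_t=W_tW_t^{\mathsf T}$. The update rules give

$$Y_{t+1}=a\,D_{t+1}\mathcal BY_t,\qquad D_t-D_{t+1}=F_t^{\mathsf T}J_t(2I-J_t)F_t\succeq0 .\tag{7}$$

In particular $I=D_0\succeq D_1\succeq\dots\succeq0$. Define

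$$N=\sum_{t=0}^T\|Y_t\|_2^2,\qquad h=\sum_{t=0}^T\langle Y_t,\mathcal HY_t\rangle .$$

*Step 1: The total signal is comparable to the lost gain.* For $s\in[0,1]$ we have $a^2s(1-s)^4\le2s(2-s)$. Therefore

$$Y_{t+1}Y_{t+1}^{\mathsf T}=a^2F_t^{\mathsf T}J_t(I-J_t)^4F_t\preceq2(D_t-D_{t+1}).$$

Summing over $t$ shows that $\widehat Y=\frac12(Y_0,\dots,Y_T)$ satisfies $\widehat Y\widehat Y^{\mathsf T}\preceq\frac14(2+\delta^2)I\preceq I$.

In the other direction, Eq. (7) gives $\tau(D_t-D_{t+1})\le2\|W_t\|_2^2\le2\|Y_t\|_2^2$. Hence

$$\tau(I-D_T)\le2N .\tag{8}$$

*Step 2: The signal has positive energy.* Use Eq. (7), then $D_{t+1}^2\preceq D_{t+1}$, and then $\mathcal B\succeq0$:

$$\|Y_{t+1}\|_2^2\le a\langle Y_{t+1},\mathcal BY_t\rangle\le\frac a2\Big(\langle Y_t,\mathcal BY_t\rangle+\langle Y_{t+1},\mathcal BY_{t+1}\rangle\Big).$$

Now $a\mathcal B=(I+\mathcal H)/(1+\theta)$ and $\|Y_0\|_2=\delta$. Summing gives $N-\delta^2\le(N+h)/(1+\theta)$, and so

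$$h\ge\theta N-2\delta^2 .\tag{9}$$

*Step 3: No rapidly growing direction remains.* The operators $\mathcal T_t=a\,\mathcal B^{1/2}D_t\,\mathcal B^{1/2}$ on $\mathcal V$ are positive semidefinite and decreasing in $t$. By Eq. (7),

$$\mathcal B^{1/2}Y_T=\mathcal T_T\cdots\mathcal T_1\,\mathcal B^{1/2}Y_0 .$$

Regard $Y_0$ and $Y_T$ as linear maps from $\mathbb R^{mn}$ to $\mathcal V$. The map $Y_T$ has operator norm at most one. The map $Y_0$ is invertible, and $\|Y_0^{-1}\|\le\sqrt{2m}/\delta$ because $\pi_v\ge1/(2m)$. Neither bound involves $n$.

Since $\mathcal T_0=a\mathcal B$, we obtain $\|\mathcal T_T\cdots\mathcal T_0\|\le2\sqrt{2m}/\delta$. Lemma 7 and the choice of $T$ give $\|\mathcal T_T\|\le1+\theta$. Let $E=D_T^{1/2}$. The operator $aE\mathcal BE$ has the same norm as $\mathcal T_T$, so

$$E(I+\mathcal H)E\preceq(1+\theta)^2I\preceq(1+3\theta)I .\tag{10}$$

*Step 4: The signal is large.* Let $X^*$ be as in the statement. By self-adjointness,

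$$\langle X^*,(I+\mathcal H)X^*\rangle=\langle EX^*,(I+\mathcal H)EX^*\rangle+\big\langle(I-E)X^*,(I+\mathcal H)(I+E)X^*\big\rangle .$$

The left side is at least $1+\eta$. The first term on the right is at most $1+3\theta$, by Eq. (10). For the second term, note that $\|(I+\mathcal H)(I+E)X^*\|_\infty\le4$ and $0\preceq I-E\preceq I-D_T$. By Eq. (8), this term is at most $4\tau(I-E)\le8N$.

Hence $N\ge\eta/16$, and Eq. (9) gives

$$h\ge\frac{\eta^2}{96}-\frac{\eta^2}{200}\ge\frac{\eta^2}{200}.$$

Thus $\langle\widehat Y,\mathcal H\widehat Y\rangle=h/4\ge\eta^2/800$.

Finally, $\|\widehat Y\|_\infty\le1$ by Step 1, so $\phi_L$ maps $(Y_0,\dots,Y_T)/(T+1)$ exactly to $\widehat Y$. The output therefore satisfies $\|Y\|_\infty\le1$ and $\|Y-\widehat Y\|_\infty\le\xi$. It follows that $\langle Y,\mathcal HY\rangle\ge\eta^2/800-2\xi=\eta^2/1000$. ∎

*Proof (of Lemma 6).* Put $J=YY^{\mathsf T}$. Since $\langle JX,\mathcal CX\rangle=\tau(J\Lambda)=\langle Y,\Lambda Y\rangle$, we have

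$$f(Z)=f(X)-2\gamma\langle Y,\Lambda Y\rangle+\gamma^2f(JX)+2\gamma f(Y)\ge f(X)+4\gamma\langle Y,\mathcal HY\rangle-\gamma^2 .$$

Next,

$$ZZ^{\mathsf T}=I+\gamma^2J^2-(I-\gamma J)(I-XX^{\mathsf T})(I-\gamma J),$$

so every singular value $\sigma$ of $Z_v$ has $|\sigma^2-1|\le\gamma^2$. The update replaces $\sigma$ by

$$\tfrac12(3\sigma-\sigma^3)=1-\tfrac12(\sigma-1)^2(\sigma+2)\in[1-2\gamma^4,1].$$

The square of this number is at least $1-4\gamma^4\ge1-\gamma^2$, as required. Each singular value moves by $\sigma|1-\sigma^2|/2\le\gamma^2$. Hence $|f(X^+)-f(Z)|\le3\gamma^2$. ∎

## B Point clouds with arbitrary singular values

*Proof (of Theorem 3(b)).* Let $\Phi=\sum_v\|A_v\|_F^2$, which we may assume is nonzero. Choosing the $X_v$ with mutually orthogonal row spaces shows that $V^*\ge\Phi$. Cauchy–Schwarz gives $V^*\le m\Phi$.

*Separating the scales.* Write $A_v=\sum_iA_{v,i}$, where $A_{v,i}$ collects the singular values in $(2^{i-1},2^i]$. For $i>j$,

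$$\|A_{u,i}A_{v,j}^{\mathsf T}\|_*\le2^j\|A_{u,i}\|_*\le2^{1-(i-j)}\|A_{u,i}\|_F^2 .$$

Partition the integers into bands of length $\ell=\lceil8m/\varepsilon\rceil$, with a uniformly random offset. The scales $i$ and $j$ fall in different bands with probability at most $(i-j)/\ell$. Delete from the objective all terms that join different bands. In expectation, this changes its maximum by at most

$$2m\Phi\sum_{s\ge1}\frac s\ell\,2^{1-s}=\frac{8m\Phi}\ell\le\varepsilon\Phi .$$

For a band $\beta$, let $A_{v,\beta}=\sum_{i\in\beta}A_{v,i}$, and define $\Phi_\beta$ and $V^*_\beta$ from these clouds. At each vertex, different bands have orthogonal column spaces. The remaining program is thus a direct sum, with value $\sum_\beta V^*_\beta$.

Draw $\beta$ with probability $\Phi_\beta/\Phi$. Then $V^*_\beta/\Phi_\beta$ lies in $[1,m]$, and its mean is within $\varepsilon$ of $V^*/\Phi$. It suffices to estimate this ratio for $O(m^2/\varepsilon^2)$ independent offsets and bands. To draw a band, choose $v$ in proportion to $\|A_v\|_F^2$ and let party $v$ choose $\beta$ in proportion to $\|A_{v,\beta}\|_F^2$. Band indices, ranks, and norms to constant relative accuracy each take $O(\log(nK))$ bits.

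*Solving one band.* Rescale so that the nonzero singular values in the band lie in $(2^{-\ell},1]$. Let $r$ be the sum of the ranks of the $A_{v,\beta}$, so that $\Phi_\beta\ge4^{-\ell}r$. Let $n'$ be a power of two in $[r,2r]$. Each party rotates its cloud and adds or removes zero rows until it has $n'$ rows. This does not change $V^*_\beta$.

The blocks $A_{u,\beta}A_{v,\beta}^{\mathsf T}$ are now $n'\times n'$ contractions. With uniform weights they form an instance satisfying $V^*_\beta=m^2n'\,\mathrm{SDP}$. A query is a product of two dilations, each applied by a single party, and costs $O(m\log(mnK))$ qubits.

Apply Theorem 1 with accuracy $\varepsilon4^{-\ell}/(4m^2)$, which depends only on $m$ and $\varepsilon$. This estimates $V_\beta^*/\Phi_\beta$ to within $\varepsilon$, and taking medians makes all the estimates succeed together with high probability. The total relative error is $O(\varepsilon)$, and rescaling $\varepsilon$ completes the proof. ∎

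## C Classical hardness

We use two known results.

* **Communication** [18]. Alice holds $U_1,U_3\in\mathrm{SU}(N)$ and Bob holds $U_2,U_4\in\mathrm{SU}(N)$. Let $U=U_1U_2U_3U_4$. Distinguishing $U=I$ from $\operatorname{Re}\operatorname{tr}U\le N/10$ with bounded error requires $\Omega(\sqrt N)$ bits. The hard distributions are independent Haar matrices, and Haar matrices conditioned on $U=I$.

* **Time** [22]. Fix constants $0<b_0<a_0<1$. Given a circuit for an $N\times N$ unitary $U$, distinguishing $\operatorname{Re}\operatorname{tr}U\ge a_0N$ from $\operatorname{Re}\operatorname{tr}U\le b_0N$ is complete for bounded-error computation with one clean qubit.

In the second case we take $U_1=U$ and $U_2=U_3=U_4=I$. In both cases we regard the unitaries as rotations of $\mathbb R^d$ with $d=2N$, which costs one qubit. Put $\rho=\operatorname{tr}(U)/d$ for the resulting real matrix. For a small constant $\zeta>0$ of our choice, the task is to distinguish $\rho\ge1-\zeta$ from $\rho\le1/10$.

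*Proof (of Theorem 4).* Consider fields on the cycle $\mathbb Z_4$ with uniform $\pi$. Let $\Pi_A$ be the orthogonal projection onto the fields satisfying $X_1=U_1X_2$ and $X_3=U_3X_4$. Define $\Pi_B$ in the same way by $X_2=U_2X_3$ and $X_4=U_4X_1$. Each projection averages a vertex with one neighbor. For example, $(\Pi_AX)_1=(X_1+U_1X_2)/2$.

*A constant gap.* For feasible $X$, the triangle inequality around the cycle gives

$$\|X-\Pi_AX\|_2^2+\|X-\Pi_BX\|_2^2=\frac1{8d}\sum_i\|X_i-U_iX_{i+1}\|_F^2\ge\frac{\|I-U\|_F^2}{32d}=\frac{1-\rho}{16}.$$

By Pythagoras,

$$1-\|\Pi_B\Pi_AX\|_2^2=\|X-\Pi_AX\|_2^2+\|\Pi_AX-\Pi_B\Pi_AX\|_2^2 .$$

The right side is at least $\|X-\Pi_AX\|_2^2$, and also at least $\frac12\|X-\Pi_BX\|_2^2$. It is therefore at least $(1-\rho)/48$.

So if $\rho\le1/10$, every feasible $X$ has $\langle X,\Pi_A\Pi_B\Pi_AX\rangle\le0.99$. By SDP duality there is then a symmetric field $\Lambda$ with

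$$0\preceq\Pi_A\Pi_B\Pi_A\preceq\Lambda,\qquad\tau(\Lambda)\le0.99 .\tag{11}$$

*Amplification.* On the vertex set $\mathbb Z_4^r$, with $n=d^r$, put

$$P=\Pi_A^{\otimes r},\qquad P'=\Pi_B^{\otimes r},\qquad\mathcal C=\tfrac12(P+P').$$

This defines a positive instance whose weights depend only on $r$. Its loops are labeled $I$. Every other block of nonzero weight is a tensor product of identities and of a single party's rotations or their transposes.

Suppose $\rho\ge1-\zeta$. Choose rotations on the cycle that satisfy the first three constraints exactly. Their tensor powers achieve the value $\frac12+\frac12\big(1-\frac{1-\rho}4\big)^r\ge1-r\zeta$.

Suppose instead $\rho\le1/10$. For feasible $X$, the tensor power of Eq. (11) gives $\|P'PX\|_2^2\le0.99^r$. Let $s=2f(X)=\langle X,(P+P')X\rangle$. Then

$$s^2\le\|(P+P')X\|_2^2=s+2\langle X,P'PX\rangle\le s+2(0.99)^{r/2}.$$

Hence $\mathrm{SDP}\le\frac12+0.99^{r/2}$.

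Choose $r$ with $0.99^{r/2}\le\varepsilon$, and set $\zeta=\varepsilon/r$. The two cited results now give part (a), with $c=1/(2r)$, and part (b).

*Two point clouds.* For part (c), give Alice and Bob the clouds

$$A_1=\frac1{\sqrt2}\begin{bmatrix}I&U_1&0&0\\0&0&I&U_3\end{bmatrix},\qquad A_2=\frac1{\sqrt2}\begin{bmatrix}0&I&U_2&0\\U_4&0&0&I\end{bmatrix}.$$

Multiply $A_1A_2^{\mathsf T}$ on the left by $\operatorname{diag}(U_1^{\mathsf T},U_2)$ and on the right by $\operatorname{diag}(I,U_4U_1)$. The result is $\frac12\begin{bmatrix}I&I\\I&U'\end{bmatrix}$, where $U'=U_2U_3U_4U_1$ is conjugate to $U$. Summing over the eigenvalues $z$ of $U$,

$$\|A_1A_2^{\mathsf T}\|_*=\sum_z\sqrt{1+\tfrac12|1-z|}\ \ge\ d+(\sqrt2-1)\,\frac{1-\rho}2\,d .$$

By Eq. (2), $V=6d$ when $U=I$, and $V\ge6.37d$ when $\rho\le1/10$. An estimate within $2\%$ distinguishes the two cases. Here $n=2d=4N$, so it requires $\Omega(\sqrt n)$ bits. ∎
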